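# Short Proofs for Program Size Restrictions in Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that must settle on a small correct program is sensitive to the way programs are numbered. Jain and Sharma characterized the language classes whose minimal grammars can be learned in some acceptable programming system. They also constructed a system in which no machine learns nearly minimal grammars for infinitely many infinite languages, and systems in which raising the size bound by one increases learning power.

The present paper gives short proofs of all three results at full strength. Each proof starts from a list of copies of ordinary programs and applies one rule, which says which copies are to be made finite.

## 1 Introduction

Suppose a machine reads the sentences of a language and keeps revising a grammar for it. In Gold's model [6], the machine succeeds if it eventually holds on to one correct grammar. If this grammar must also be small, success depends on where the correct grammars lie in the list of all programs. The main finding of Jain and Sharma [7] is that this dependence persists among acceptable programming systems, even though such systems translate effectively into one another.

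### 1.1 The Results

We reprove the following theorems of [7].

- **Characterization** (their Theorem 16, our Theorem 5). Minimal grammars for a class are learnable in some acceptable system exactly when the class is learnable and limiting standardizable with a recursive estimate.
- **Dependence** (their Theorem 23 and Corollary 26, our Theorem 7 and Corollary 8). For each recursive size bound, there is an acceptable system in which every machine succeeds on only finitely many infinite languages.
- **Hierarchy** (their Theorems 29 and 35, our Theorem 9). In a suitable acceptable system, each bound in a given effective list allows more learning than that bound minus one.

To *cut* a program is to replace it by one with a finite domain. To help a learner, we cut the correct programs that precede the one it can find. To defeat a learner, we cut the small programs that it can find. The simplifications come from the choice of what to cut.

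| Result | Used in [7] | Used here |
|---|---|---|
| Characterization | Blocks with two kinds of programs, a conversion procedure, and two claims about its limit | One rule for all programs, which gives acceptability and minimality directly |
| Dependence | Blocks spaced by iterates of the bound, two claims locating the minimal grammar, and three cases | A forbidden set that grows with the index, so that no blocks, spacing or cases are needed |
| Hierarchy | A special base system, programs that recognize their target while running, five claims, and a finite patch | The fact that $r$ programs cannot describe $r+1$ different objects |

### 1.2 Earlier Work

The function versions of the first two results are due to Freivalds [3]; see also his survey [4]. Case and Chi [2] introduced the language versions of standardizability and nearly minimal identification. Later developments of these notions include [1, 5]. The proofs in [7] are the simplest known to us, and we rely on that paper for its account of [2, 3].

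Several ingredients below come from [7], which in turn builds on Freivalds. In Theorem 5 these are the easy direction, the reservation of a program for each guess of the standardizer, and the test for finite languages. In Theorems 7 and 9 they are the ideas of spoiling a learner's final answer, of supplying more copies than can be spoiled, and of leaving a correct program exactly at the size bound.

Lemma 2 is the textbook argument that finiteness is $\Sigma_2$-complete [9, Theorem 4.3.2]. Related devices occur in numberings constructed by Stephan [10, Proposition 3] and Webb [11]. Webb also places a function with domain the $a$-th column at index $a$, and avoids the columns taken by earlier programs, much as we do in Theorem 9.

Sections 2 and 3 give the background. Sections 4 and 5 contain the proofs, which assume no result from learning theory.

## 2 Notation

$N$ is the set of natural numbers and $\mathcal R$ is the class of total recursive functions. The symbol $\subset$ means proper inclusion. We write $\langle j,x\rangle$ for Cantor's pairing bijection. It is increasing in each argument, and $\langle j,x\rangle\ge x$.

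A *programming system* is a sequence $\theta_0,\theta_1,\ldots$ such that $(i,x)\mapsto\theta_i(x)$ is partial recursive. Fix a standard system $\varphi$. A system $\psi$ is *acceptable* if $\psi_{t(j)}=\varphi_j$ for some $t\in\mathcal R$ and all $j$. A recursive translation from $\psi$ to $\varphi$ always exists by the s-m-n theorem.

$W_i^\theta$ is the domain of $\theta_i$, and $W_i^{\theta,n}$ is the finite part of it enumerated within $n$ steps. We omit the superscript $\varphi$. A *language* is an r.e. subset of $N$. If $W_i^\theta=L$, then $i$ is a *$\theta$-grammar* for $L$. The least such $i$ is $\min_\theta(L)$. Likewise, $\min_\theta(f)$ is the least $\theta$-program for $f\in\mathcal R$. The $a$-th *column* is the language $C_a=\{\langle a,y\rangle\mid y\in N\}$.

$K$ is the halting set, and $F_0,F_1,\ldots$ is the standard enumeration of the functions partial recursive in $K$. Thus the relation $F_k(e)=i$ is r.e. in $K$.

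## 3 Preliminaries

### 3.1 Learning Machines

A *text* for $L$ is an infinite sequence $T$ of numbers and pause symbols whose numbers are exactly the members of $L$. Its first $n$ terms form $T[n]$, and the numbers among them form $\mathrm{content}(T[n])$. Fix texts $T_j$ for $W_j$, computable uniformly in $j$.

A *learning machine* $\mathbf M$ is a computable map from finite sequences to $N$. We write $\mathbf M(T)$ for $\lim_n\mathbf M(T[n])$ when this limit exists. For $f\in\mathcal R$, we define $\mathbf M(f)$ in the same way from the sequence $f(0),f(1),\ldots$.

**Definition 1** [6] $\mathcal L\in\mathbf{TxtEx}$ if there is a machine that, on every text for every $L\in\mathcal L$, converges to a $\varphi$-grammar for $L$.

If $g$ is recursive, then the partial function $e\mapsto\lim_n g(e,n)$ is one of the $F_k$: use $K$ to search for a point after which $g(e,\cdot)$ never changes. In particular, $e\mapsto\mathbf M(T_e)$ is one of the $F_k$ for every machine $\mathbf M$.

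### 3.2 Cutting Programs

We use Post's theorem [8]: a set is r.e. in $K$ if and only if it has the form $\{i\mid(\exists y)(\forall s)R(i,y,s)\}$ with $R$ recursive.

**Lemma 2** *Let $\theta$ be a programming system and let $D$ be r.e. in $K$. There is a programming system $\psi$ such that $\psi_i=\theta_i$ for $i\notin D$, and $\psi_i$ has finite domain for $i\in D$.*

**Proof of Lemma 2:** Write $D$ in the form above. To compute $\psi_i(x)$, first search, for each $y\le x$, for an $s$ such that $R(i,y,s)$ fails. Then run $\theta_i(x)$. If $i\notin D$, every search ends. If $y$ witnesses $i\in D$, then $\psi_i(x)$ diverges for all $x\ge y$. ∎

We say that $\psi$ is obtained from $\theta$ by *cutting* the members of $D$. The following consequence will be used throughout.

> The $\psi$-grammars for an infinite language are exactly its uncut $\theta$-grammars. The same holds for programs for a total function.

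## 4 Minimal Identification

We first recall the two notions that the characterization connects.

**Definition 3** [7] $\mathcal L\in\mathbf{TxtMin}_\psi$ if there is a machine that, on every text for every $L\in\mathcal L$, converges to $\min_\psi(L)$.

**Definition 4** [2] $\mathcal L\in\mathbf{TxtLSR}$ if there are recursive functions $g$ and $v$ with the following property. Each $L\in\mathcal L$ has a $\varphi$-grammar $c_L$ such that, whenever $W_j=L$, the sequence $g(j,0),g(j,1),\ldots$ converges to $c_L$ and takes at most $v(j)$ distinct values.

Intuitively, any learner for such a class can find the standard grammar $c_L$. We shall label the programs of a new system by $\varphi$-grammars, and cut every grammar for $L$ that precedes the first label $c_L$.

**Theorem 5** [7, Theorem 16] *A class $\mathcal L$ belongs to $\mathbf{TxtMin}_\psi$ for some acceptable $\psi$ if and only if $\mathcal L\in\mathbf{TxtEx}\cap\mathbf{TxtLSR}$.*

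**Proof of Theorem 5:** Let $\mathbf M$ witness $\mathcal L\in\mathbf{TxtMin}_\psi$. Let $t$ translate $\varphi$ into $\psi$, and let $r$ translate $\psi$ into $\varphi$. Then $r\circ\mathbf M$ witnesses $\mathcal L\in\mathbf{TxtEx}$. Since $\min_\psi(W_j)\le t(j)$, the functions

$$g(j,n)=r\bigl(\min\{\mathbf M(T_j[n]),\,t(j)\}\bigr),\qquad v(j)=t(j)+1$$

witness $\mathcal L\in\mathbf{TxtLSR}$, with $c_L=r(\min_\psi(L))$.

Conversely, let $\mathbf M$ witness $\mathcal L\in\mathbf{TxtEx}$ and let $g,v$ witness $\mathcal L\in\mathbf{TxtLSR}$. We may assume that $g(j,\cdot)$ takes at most $v(j)$ values for every $j$: make $v$ positive, and freeze any sequence that is about to exceed its allowance. Put $G(j)=\lim_n g(j,n)$ where the limit exists. Define a partial recursive labelling by

$$\eta(\langle j,x\rangle)=\begin{cases}\text{the $(x+1)$-st distinct value of $g(j,\cdot)$, if there is one,}& x<v(j),\\ j,&x\ge v(j).\end{cases}$$

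Let $\theta_i=\varphi_{\eta(i)}$, which is empty if $\eta(i)$ is undefined. Obtain $\psi$ from $\theta$ by the following rule.

> **Cut $i$ if $G(\eta(i))$ is defined and does not occur among $\eta(0),\ldots,\eta(i)$.**

This condition is r.e. in $K$, since $G$ is partial recursive in $K$ and $K$ decides where $\eta$ is defined. The program $\langle j,v(j)\rangle$ has label $j$, and every value of $g(j,\cdot)$ occurs as a label before it. So it is uncut and computes $\varphi_j$. Hence $\psi$ is acceptable.

Let $L\in\mathcal L$. As $\eta$ is onto, there is a least $m$ with $\eta(m)=c_L$. Since $G(c_L)=c_L$, the program $m$ is uncut and is a $\psi$-grammar for $L$. If $L$ is infinite, every $\theta$-grammar $i<m$ for $L$ has $G(\eta(i))=c_L$ and is therefore cut. Thus

$$\min\nolimits_\psi(L)\le m,\quad\text{with equality if $L$ is infinite.}\tag{1}$$

The new learner, on input $T[n]$, outputs the least $i\le n$ that passes one of the following tests, or $0$ if there is none.

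- (A) $\eta(i)$ converges within $n$ steps to $g(\mathbf M(T[n]),n)$.
- (B) $W_i^{\psi,n}=\mathrm{content}(T[n])$.

Let $T$ be a text for $L$ and let $n$ be sufficiently large. Then $g(\mathbf M(T[n]),n)=c_L$. Each $i<\min_\psi(L)$ fails (A), because $i<m$. It also fails (B), because a number on which $W_i^\psi$ and $L$ differ eventually separates the two finite sets. Finally, $\min_\psi(L)$ passes (A) if $L$ is infinite, by (1), and passes (B) if $L$ is finite. So the learner converges to $\min_\psi(L)$. ∎

## 5 Nearly Minimal Identification

We now allow the final program to exceed the minimal one, up to a recursive bound.

**Definition 6** [3, 2] Let $h\in\mathcal R$.

(a) $\mathcal S\subseteq\mathcal R$ belongs to $h\text{-}\mathbf{Mex}_\psi$ if there is a machine that, on every $f\in\mathcal S$, converges to a $\psi$-program $i$ for $f$ with $i\le h(\min_\psi(f))$.

(b) $\mathcal L\in h\text{-}\mathbf{TxtMex}_\psi$ if there is a machine that, on every text for every $L\in\mathcal L$, converges to a $\psi$-grammar $i$ for $L$ with $i\le h(\min_\psi(L))$.

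Theorem 7 shows that a programming system can make this almost impossible. Intuitively, each $\varphi$-program gets infinitely many copies. We leave the large copies alone, and cut a small copy if a limiting computation with small index and input can name it.

**Theorem 7** [3], [7, Theorem 23] *For every $h\in\mathcal R$ there is an acceptable $\psi$ such that*

*(a) every class in $h\text{-}\mathbf{Mex}_\psi$ is finite;*

*(b) every class in $h\text{-}\mathbf{TxtMex}_\psi$ contains only finitely many infinite languages.*

**Proof of Theorem 7:** Put $\theta_{\langle j,x\rangle}=\varphi_j$, and let

$$P_j=\{F_k(e)\mid k,e\le j,\ F_k(e)\text{ defined}\},\qquad H(j)=\max\{h(y)\mid y\le\langle j,(j+1)^2\rangle\}.$$

Then $P_j$ has at most $(j+1)^2$ members, and $H$ is recursive and non-decreasing. Obtain $\psi$ from $\theta$ by the following rule.

> **Cut $i=\langle j,x\rangle$ if $i\in P_j$ and $i\le H(j)$.**

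This condition is r.e. in $K$. The program $\langle j,H(j)+1\rangle$ is uncut, so $\psi$ is acceptable.

For (b), take a machine $\mathbf M$ and choose $k$ such that $F_k$ is $e\mapsto\mathbf M(T_e)$. Let $L$ be any infinite language with $e=\min_\varphi(L)\ge k$. We show that $\mathbf M$ fails on $L$.

One of the programs $\langle e,0\rangle,\ldots,\langle e,(e+1)^2\rangle$ lies outside $P_e$, and so is a $\psi$-grammar for $L$. Hence $h(\min_\psi(L))\le H(e)$. If $\mathbf M$ succeeded on $L$, then $i=F_k(e)$ would be a $\psi$-grammar for $L$ with $i\le H(e)$. Write $i=\langle j,x\rangle$. Then $W_j=L$, so $j\ge e\ge k$. It follows that $i\in P_j$ and $i\le H(j)$. So $i$ is cut, which is impossible because $L$ is infinite. Thus $\mathbf M$ succeeds on at most $k$ infinite languages.

For (a), let $g(e,n)$ be the output of $\mathbf M$ on the longest initial segment of $\varphi_e$, of length at most $n$, whose values are each computed within $n$ steps. Choose $k$ with $F_k(e)=\lim_n g(e,n)$. Then $F_k(e)=\mathbf M(\varphi_e)$ whenever $\varphi_e$ is total and $\mathbf M$ converges on it. The preceding paragraph now applies with $L$ replaced by any $f\in\mathcal R$ such that $e=\min_\varphi(f)\ge k$. ∎

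Theorems 5 and 7 together give the dependence on the programming system.

**Corollary 8** [7, Corollary 26] *There are acceptable systems $\psi'$ and $\psi''$ with $\mathbf{TxtMin}_{\psi'}\ne\mathbf{TxtMin}_{\psi''}$.*

**Proof of Corollary 8:** Let $\mathcal C=\{C_a\mid a\in N\}$. Let $\mathbf M$ output $0$ until it sees its first number $\langle a,y\rangle$, and from then on a $\varphi$-grammar for $C_a$ computed from $a$ alone. Then $\mathbf M$ witnesses $\mathcal C\in\mathbf{TxtEx}$. The functions $g(j,n)=\mathbf M(T_j[n])$ and $v(j)=2$ witness $\mathcal C\in\mathbf{TxtLSR}$. Theorem 5 gives $\psi'$ with $\mathcal C\in\mathbf{TxtMin}_{\psi'}$. Theorem 7, with $h$ the identity, gives $\psi''$ with $\mathcal C\notin\mathbf{TxtMin}_{\psi''}$. ∎

Theorem 9 shows that a change of one in the bound can matter. The point of our proof is that the separating classes need not be given effectively. Their members can therefore be chosen by counting, after the system has been built.

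**Theorem 9** [7, Theorems 29 and 35] *Let $h_0,h_1,\ldots$ be a uniformly recursive sequence of non-decreasing functions with $h_k(x)>x$ for all $k$ and $x$.*

*(a) There is an acceptable $\psi$ with $(h_k-1)\text{-}\mathbf{Mex}_\psi\subset h_k\text{-}\mathbf{Mex}_\psi$ for all $k$.*

*(b) There is an acceptable $\psi$ with $(h_k-1)\text{-}\mathbf{TxtMex}_\psi\subset h_k\text{-}\mathbf{TxtMex}_\psi$ for all $k$.*

**Proof of Theorem 9:** The inclusions follow from Definition 6. We prove that they are proper, beginning with (b).

Assign the programs of $\theta$ in rounds $r=0,1,\ldots$. In round $r=\langle k,l\rangle$, do the following $r+1$ times: take the least unused number $a$, and make every member of the interval $[a,h_k(a)]$ a grammar for $C_a$. End the round by making the least unused number a copy of $\varphi_r$. Obtain $\psi$ from $\theta$ by the following rule.

> **In each interval $[a,h_k(a)]$ of round $\langle k,l\rangle$, cut $F_l(a)$ if it is defined and $a\le F_l(a)<h_k(a)$.**

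This condition is r.e. in $K$. The copies of the $\varphi_r$ are uncut and have computable positions, so $\psi$ is acceptable.

Round $r$ uses $r+1$ different columns. Choose one, $C_{a_r}$, that differs from $W_0,\ldots,W_{r-1}$. Earlier intervals use other columns, so $\min_\psi(C_{a_r})\ge a_r$. Put

$$\mathcal L_k=\{C_{a_{\langle k,l\rangle}}\mid l\in N\}.$$

Consider the machine that outputs $h_k(a)$ once it has seen its first number $\langle a,y\rangle$. For $C_a\in\mathcal L_k$, this output is an uncut grammar for $C_a$, and $h_k(a)\le h_k(\min_\psi(C_a))$. So $\mathcal L_k\in h_k\text{-}\mathbf{TxtMex}_\psi$.

Now take any machine $\mathbf M$. Choose $l$ such that, for all $a$, $F_l(a)$ is the limit of $\mathbf M$ on the text $\langle a,0\rangle,\langle a,1\rangle,\ldots$. Let $a=a_{\langle k,l\rangle}$, and suppose that $F_l(a)$ is a $\psi$-grammar for $C_a$. It is at least $a$ and is uncut, so $F_l(a)\ge h_k(a)$. Then nothing in $[a,h_k(a)]$ is cut, so $\min_\psi(C_a)=a$. The final grammar of $\mathbf M$ therefore exceeds $h_k(\min_\psi(C_a))-1$. Hence $\mathcal L_k\notin(h_k-1)\text{-}\mathbf{TxtMex}_\psi$.

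For (a), replace $C_a$ and its text by the constant function with value $a$, and replace $W_0,\ldots,W_{r-1}$ by $\varphi_0,\ldots,\varphi_{r-1}$. The successful machine outputs $h_k(f(0))$ on $f$. The rest of the argument is unchanged. ∎

## 6 Conclusion

The three theorems rest on the same two facts. A learner's final answer on a computable input can be computed from the halting set, and any set of programs enumerable from the halting set can be cut. Each system stays acceptable because one computable family of copies is left intact. We have not revisited the remaining results of [7], on systems in which the bounds collapse and on criteria that count the correct programs below the final answer.

## References

[1] A. Ambainis, J. Case, S. Jain, and M. Suraj. Parsimony hierarchies for inductive inference. *Journal of Symbolic Logic*, 69(1):287–327, 2004.

[2] J. Case and Chi. Machine learning of nearly minimal size grammars. Unpublished manuscript, 1986. Cited after [7].

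[3] R. Freivalds. Minimal Gödel numbers and their identification in the limit. *Lecture Notes in Computer Science*, 32:219–225, 1975.

[4] R. Freivalds. Inductive inference of minimal programs. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pages 3–20. Morgan Kaufmann, 1990.

[5] Z. Gao, S. Jain, F. Stephan, and T. Zeugmann. On the help of bounded shot verifiers, comparators and standardisers for learnability in inductive inference. *Proceedings of Machine Learning Research*, 83:413–437, 2018.

[6] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[7] S. Jain and A. Sharma. Program size restrictions in computational learning. *Theoretical Computer Science*, 127(2):351–386, 1994. Statement numbers refer to the version dated March 11, 2007.

[8] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

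[9] R. I. Soare. *Turing Computability: Theory and Applications*. Springer, 2016.

[10] J. Teutsch and M. Zimand. On approximate decidability of minimal programs. arXiv:1409.0496, 2014.

[11] D. J. Webb. On Meyer's minimal indices question. arXiv:2612.40960, 2026.
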